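# Linear Convergence of Sketched Gradient Projection via a Single Line Segment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Gradient Projection Classical Sketch* (GPCS) solves a large constrained least-squares problem by running projected gradient descent on compressed data. Tang, Golbabaee and Davies [1] showed that it converges linearly to a neighbourhood of the ground truth whenever a cone-restricted contraction factor is below one. Their proof imports three lemmas on projections. We give a proof of a few lines which imports nothing: it minimizes a parabola on the segment joining the ground truth to the new iterate. The proof also corrects a factor $L$ in the noise term to the sharp factor $\sqrt L$, and covers star-shaped constraints without loss. For Gaussian sketches, the same step gives the conservative-step rate of [1] with a smaller noise term.

## 1. Introduction

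Regression problems in imaging and machine learning often have so many samples that even one full gradient is expensive. Randomized sketching replaces the samples by a small number of random combinations. When the solution has structure such as sparsity or low rank, this number can be far below the number of unknowns [3].

Sketched gradient algorithms [2] solve the compressed problem by projected gradient descent. With fewer rows than unknowns the compressed objective is not strongly convex, so a linear rate has to come from the constraint set. The main theorem of Tang, Golbabaee and Davies [1, Theorem 1] makes this precise for the basic algorithm, GPCS.

The purpose of this paper is to prove that theorem directly from the definition of a nearest point.

## 2. Background

We observe a ground truth $x^\star$, lying in a closed set $\mathcal K\subseteq\mathbb R^d$, through a nonzero matrix $A\in\mathbb R^{n\times d}$ and with noise $w$:

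$$y=Ax^\star+w. \tag{1}$$

Projected gradient descent (PGD) alternates a gradient step on the squared residual with a map $\mathcal P_{\mathcal K}$ that returns a nearest point of $\mathcal K$. Norms are Euclidean, $\mathcal B^d$ and $\mathbb S^{d-1}$ are the unit ball and sphere, and $\mathcal C$ is the smallest closed cone containing $\mathcal K-x^\star$.

Suppose that a gradient step lands at $x^\star+q$ and is projected to $x^\star+h$. The analysis must bound $\|h\|$ in terms of $q$. Two earlier approaches are closest to ours.

The first is due to Oymak, Recht and Soltanolkotabi [4, Theorem 1.2], whose result is the model for that of [1]. For convex $\mathcal K$ it uses the chain

$$\|h\|=\|\mathcal P_{\mathcal K-x^\star}(q)\|\le\|\mathcal P_{\mathcal C}(q)\|=\sup_{v\in\mathcal C\cap\mathcal B^d}v^Tq. \tag{2}$$

Each link is a separate lemma: a translation rule, a comparison between projections onto two different sets, and a dual formula for the length of a cone projection [4, Lemmas 6.3, 6.4, 6.2]. The proof in [1] cites all three. The same tools appear in [5, Section 7.3], and [6, Theorem 3.1] builds on the same technique. This is the simplest earlier proof known to us that gives the theorem at full strength.

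The second approach, used for example by Bahmani and Raj [7, Lemma 2.1], compares the projection with one feasible point. Here it gives $\|h-q\|\le\|q\|$, that is,

$$\|h\|^2\le 2h^Tq. \tag{3}$$

This needs no lemmas, but it doubles the contraction factor. It therefore proves convergence only when that factor is below $1/2$, and at a worse rate.

### 2.1. Main contributions

- **A proof without auxiliary lemmas.** We compare the projection with the points of the segment from $x^\star$ to $x^\star+h$. This removes the factor $2$ from (3), and the theorem then follows from its definitions. The whole chain (2) is replaced by the single test vector $v=h/\|h\|$. No projection onto the cone is formed, so there is nothing to compare or dualize.
- **Consequences of the same step.** The proof gives the sharp noise constant. It applies to sets that are star-shaped about $x^\star$, for which the nonconvex bounds of [4, 6] lose a factor $2$. It also shortens the analysis of Gaussian sketches.

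The inequality $\|h\|^2\le h^Tq$ is not new. For convex sets it is an instance of the classical obtuse-angle property of projections (see, e.g., [8, Proposition 2.2]), and inequalities of this kind underlie the comparison lemma in (2). Star-shapedness is used to control projections in [9] and, recently, in the PGD analysis of [10, Section 3]. Our simplification is to use this inequality directly, in the way that [7] uses (3).

## 3. Gradient projection classical sketch

Given a sketching matrix $S\in\mathbb R^{m\times n}$, GPCS [1, 2] applies PGD to the problem $\min_{x\in\mathcal K}\|Sy-SAx\|^2$.

> **Algorithm 1 (GPCS).** Choose a starting point $x_0$ and a step size $\eta>0$. Form $SA$ and $Sy$ once. For $i=0,1,\dots$, set
> $$x_{i+1}=\mathcal P_{\mathcal K}\big(x_i-\eta(SA)^T(SAx_i-Sy)\big).$$

If there are several nearest points, any one may be chosen.

## 4. Convergence analysis

We use the quantities of [1].

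**Definition 1.** Let $z$ be a unit vector with $w=\|w\|z$. The contraction factor and the noise amplification factor are

$$\alpha=\sup_{u,v\in\mathcal C\cap\mathcal B^d}v^T(I-\eta A^TS^TSA)u,\qquad \beta=\sup_{v\in A\mathcal C\cap\mathcal B^n}v^T\frac{S^TS}{m}z.$$

Both are nonnegative, since $v=0$ is allowed.

**Definition 2.** $L$ is the largest eigenvalue of $A^TA$, so that $\|Au\|\le\sqrt L\|u\|$ for all $u$.

We call $\mathcal K$ *star-shaped about* $x^\star$ if it contains the segment from $x^\star$ to each of its points. Every convex set containing $x^\star$ has this property.

**Theorem 1.** *Let $\mathcal K$ be closed and convex, or more generally closed and star-shaped about $x^\star$. Let $x_0\in\mathcal K$, or more generally $x_0-x^\star\in\mathcal C$. For any $S$ and $\eta>0$ with $\alpha<1$, and every $k\ge0$,*

$$\|x_k-x^\star\|\le\alpha^k\|x_0-x^\star\|+\frac{m\eta\sqrt L\,\beta}{1-\alpha}\|w\|. \tag{4}$$

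*Proof.* See Appendix A.1. ∎

Theorem 1 differs from the statement printed in [1] in two respects.

First, [1] has $L$ where (4) has $\sqrt L$. For $L\ge1$, (4) implies the printed bound. For every $L<1$, the printed bound has a counterexample (Section 5.1).

Second, the proof in [1] uses three conventions that its statement leaves implicit. It needs convexity of $\mathcal K$ for the inequality in (2). It places every error, including $x_0-x^\star$, in $\mathcal C$. It takes $z$ to be the direction of $w$. We state these conventions, weakening the first, and Section 5 shows that none can be dropped.

### 4.1. Explicit bound for Gaussian sketches

Since $\alpha$ and $\beta$ are those of [1], any estimate of them, for any step size, can be inserted in (4). The principal application in [1] is linear convergence once a Gaussian sketch has more rows than a squared Gaussian width. We show that the segment argument gives this too, with no separate estimate of $\beta$. Theorem 1 does not depend on this subsection. We exclude the trivial case $\mathcal K=\{x^\star\}$.

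**Definition 3.** The cone-restricted strong convexity constant is $\mu_c=\min\{\|Au\|^2:u\in\mathcal C\cap\mathbb S^{d-1}\}$.

**Definition 4.** The Gaussian width of $T\subseteq\mathbb S^{n-1}$ is $\mathcal W(T)=\mathbb E\sup_{u\in T}u^Tg$, where $g\sim\mathcal N(0,I_n)$. We write $\mathcal W=\mathcal W(A\mathcal C\cap\mathbb S^{n-1})$. We write $b_m\approx\sqrt m$ for the expected norm of a standard Gaussian vector in $\mathbb R^m$.

**Theorem 2** (Conservative step size). *Let $\mathcal K$ and $x_0$ be as in Theorem 1, let $w$ be fixed, and let $S$ have independent $\mathcal N(0,1)$ entries. Suppose that $\mu_c>0$, $\theta>0$ and $b_m>\mathcal W+\theta$. Set*

$$\eta=\frac1{L(b_m+\sqrt d+\theta)^2},\qquad \rho=1-\frac{\mu_c}{L}\,\frac{(b_m-\mathcal W-\theta)^2}{(b_m+\sqrt d+\theta)^2}.$$

*With probability at least $1-3e^{-\theta^2/2}$, for every $k\ge0$,*

$$\|x_k-x^\star\|\le\rho^k\|x_0-x^\star\|+\frac{b_m+\theta}{b_m-\mathcal W-\theta}\cdot\frac{\|w\|}{\sqrt{\mu_c}}. \tag{5}$$

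*Proof.* See Appendix A.2. ∎

The step size and the rate are those of [1, Lemma 2]. Inserting that rate and the estimate of [1, Lemma 3], which is at least $1$, into (4) gives a noise term of at least

$$\frac{m\sqrt L\,\|w\|}{\mu_c(b_m-\mathcal W-\theta)^2}.$$

Since $m\ge b_m^2\ge(b_m+\theta)(b_m-\mathcal W-\theta)$, the noise term in (5) is smaller by a factor of at least $\sqrt{L/\mu_c}$.

## 5. Worked examples

### 5.1. The noise term

Take $d=m=1$, $n\ge2$, $\mathcal K=\mathbb R$ and $x^\star=x_0=0$. For $L>0$ and $a\in[0,1)$, let

$$A=\sqrt L\,e_1,\qquad S=e_1^T,\qquad w=e_1,\qquad \eta=(1-a)/L.$$

Then $\alpha=a$, $\beta=1$ and $x_{i+1}=ax_i+\eta\sqrt L$. The error tends to $\eta\sqrt L/(1-a)=1/\sqrt L$, which is exactly the noise term of (4). That term is therefore sharp for every $L$ and every $\alpha<1$.

With $L$ in place of $\sqrt L$, the bound would tend to $1$, so it fails when $L<1$. Choosing $z=e_2$ instead of the noise direction would give $\beta=0$, and again a false bound.

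### 5.2. The constraint set and the starting point

Both examples have $w=0$ and $x_0=0$.

*A set that is not star-shaped.* Take $\mathcal K=\{0,1\}\subset\mathbb R$, $x^\star=1$, $SA=1$ and $\eta=1/4$. Then $\alpha=3/4$. Every gradient step lands at $1/4$ and is projected back to $0$, so the error never decreases.

*A start outside $x^\star+\mathcal C$.* Take $\mathcal K=\mathbb R\times\{1\}$, $x^\star=(0,1)^T$, $SA=(1\;\;1)$ and $\eta=1$. Then $\mathcal C=\mathbb R\times\{0\}$ and $\alpha=0$, so (4) would force $x_1=x^\star$. In fact $x_1=(1,1)^T$. An arbitrary start is still covered after one iteration, because $x_1\in\mathcal K$ and Theorem 1 applies from there.

## 6. Conclusion

The linear convergence theorem for GPCS needs only one fact about the projection: moving the new iterate towards the ground truth cannot bring it closer to the point being projected. This one-dimensional fact replaces the three projection lemmas of the earlier proof. It keeps the rate $\alpha$ on the whole range $\alpha<1$ and gives the sharp noise constant.

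## References

Statement numbers refer to the arXiv versions where these are listed.

[1] J. Tang, M. Golbabaee and M. Davies, "Exploiting the structure via sketched gradient algorithms," arXiv:1705.05348, 2017.

[2] J. Tang, M. Golbabaee and M. Davies, "Gradient projection iterative sketch for large-scale constrained least-squares," *Proc. ICML*, 2017; arXiv:1609.09419.

[3] M. Pilanci and M. J. Wainwright, "Randomized sketches of convex programs with sharp guarantees," *IEEE Trans. Inform. Theory*, vol. 61, no. 9, pp. 5096–5115, 2015.

[4] S. Oymak, B. Recht and M. Soltanolkotabi, "Sharp time–data tradeoffs for linear inverse problems," arXiv:1507.04793, 2015.

[5] M. Soltanolkotabi, "Structured signal recovery from quadratic measurements: Breaking sample complexity barriers via nonconvex optimization," arXiv:1702.06175, 2017.

[6] T. Tirer and R. Giryes, "On the convergence rate of projected gradient descent for a back-projection based objective," arXiv:2005.00959, 2020.

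[7] S. Bahmani and B. Raj, "A unifying analysis of projected gradient descent for $\ell_p$-constrained least squares," arXiv:1107.4623, 2011.

[8] N. Bansal and A. Gupta, "Potential-function proofs for first-order methods," arXiv:1712.04581, 2017.

[9] Y. Plan, R. Vershynin and E. Yudovina, "High-dimensional estimation with geometric constraints," *Information and Inference*, vol. 6, no. 1, pp. 1–40, 2017.

[10] P. Abdalla, R. Balan and J. Chen, "Uniform recovery of structured signals from nonlinear observations: Improved error rates," arXiv:2604.20075, 2026.

[11] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317, pp. 84–106, Springer, 1988.

[12] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

## Appendix

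### A.1. Proof for Theorem 1

Put $h_i=x_i-x^\star\in\mathcal C$ and $M=I-\eta A^TS^TSA$. By (1), $x_{i+1}$ is a point of $\mathcal K$ nearest to $x^\star+q$, where

$$q=Mh_i+\eta A^TS^TSw.$$

Suppose that $r=\|h_{i+1}\|>0$, and let $v=h_{i+1}/r$. The points $x^\star+tv$ with $0\le t\le r$ lie in $\mathcal K$. Hence the parabola

$$t\mapsto\|tv-q\|^2=(t-v^Tq)^2+\text{const}$$

attains its minimum over $[0,r]$ at the right endpoint, so its vertex $v^Tq$ is at least $r$. That is,

$$\|h_{i+1}\|\le v^TMh_i+\eta(Av)^TS^TSw. \tag{6}$$

Since $h_i\in\mathcal C$, $v\in\mathcal C\cap\mathcal B^d$ and $Av/\sqrt L\in A\mathcal C\cap\mathcal B^n$, Definition 1 gives

$$\|h_{i+1}\|\le\alpha\|h_i\|+m\eta\sqrt L\,\beta\|w\|.$$

This also holds when $r=0$, because $\alpha,\beta\ge0$. Iterating and using $\sum_{j<k}\alpha^j\le1/(1-\alpha)$ proves (4). ∎

### A.2. Proof for Theorem 2

We use Gordon's theorem [11, Corollary 1.2] combined with Gaussian concentration [12, Theorem 5.6], in the following standard form. For a fixed nonempty $T\subseteq\mathbb S^{n-1}$, each of the inequalities

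$$\inf_{u\in T}\|Su\|\ge b_m-\mathcal W(T)-\theta,\qquad \sup_{u\in T}\|Su\|\le b_m+\mathcal W(T)+\theta$$

fails with probability at most $e^{-\theta^2/2}$.

Apply the first to $A\mathcal C\cap\mathbb S^{n-1}$. Apply the second to $\operatorname{range}(A)\cap\mathbb S^{n-1}$, whose width is at most $\sqrt d$, and to $\{z\}$, whose width is $0$. Put $\sigma=\sqrt{\mu_c}\,(b_m-\mathcal W-\theta)$, so that $\eta\sigma^2=1-\rho$, and let $R$ be the last term of (5). With probability at least $1-3e^{-\theta^2/2}$, we obtain respectively

$$\|SAu\|\ge\sigma\|u\|\ \ \text{for all }u\in\mathcal C,\qquad M\succeq0,\qquad \|Sw\|\le\sigma R.$$

On this event, every $u\in\mathcal C$ satisfies

$$\|M^{1/2}u\|^2=\|u\|^2-\eta\|SAu\|^2\le\rho\|u\|^2.$$

Suppose that $h_{i+1}\ne0$, and let $v$ be the unit vector in (6), whose derivation did not use $\alpha<1$. Set $c=\|M^{1/2}v\|$ and $s=\sqrt\eta\,\|SAv\|$. Then $c\le\sqrt\rho$ and $c^2+s^2=1$. Applying Cauchy–Schwarz to both terms of (6),

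$$\begin{aligned}
\|h_{i+1}\|&\le c\sqrt\rho\,\|h_i\|+s\sqrt{1-\rho}\,R\\
&=c\sqrt\rho\,(\|h_i\|-R)+\big(c\sqrt\rho+s\sqrt{1-\rho}\big)R\\
&\le\rho\max\{\|h_i\|-R,\,0\}+R.
\end{aligned}$$

The last step uses that $(c,s)$ and $(\sqrt\rho,\sqrt{1-\rho})$ are unit vectors. The final bound also holds when $h_{i+1}=0$. By induction, $\|h_k\|\le\rho^k\|h_0\|+R$, which is (5). ∎
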